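# P(τ, α, β)-Maps, P\*-Maps, F-Spaces, and Complementarity Problems in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac proved that a strictly feasible complementarity problem in $R^n$ is solvable if its function is a continuous $P(\tau,\alpha,\beta)$-map. The max–min inequality defining these maps makes sense in every space $C(K)$, and we determine exactly when the theorem survives there. We consider continuous maps that are locally Lipschitz with respect to the measure of noncompactness. They include all locally Lipschitz maps, their completely continuous perturbations, and all continuous maps of $R^n$. For such maps, the theorem holds in $C(K)$ if and only if either $K$ is finite, or $\alpha=0$ and $K$ is an F-space. In particular, it holds with $\alpha=0$ and any $\tau$ in $\ell^\infty$, $L^\infty$, and $\ell^\infty/c_0$. Under the same regularity assumption, we show that variational inequalities with $P_*$-maps are solvable on order intervals of $L^2$, and that the corresponding complementarity problem is solvable exactly when there is no exceptional family of elements.

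**Key Words.** Nonlinear complementarity problems, $P(\tau,\alpha,\beta)$-maps, $P_*$-maps, strict feasibility, exceptional family of elements, F-spaces.

## 1. Introduction

Let $E$ be the space $C(K)$ of real continuous functions on a nonempty compact Hausdorff space, or the real space $L^2$ of a $\sigma$-finite measure. Let $E_+$ be its positive cone. Given $f:E_+\to E$, we look for $x\in E$ such that

$$x\ge0,\qquad f(x)\ge0,\qquad xf(x)=0,\tag{1}$$

where the product is pointwise. This is an order complementarity problem (Ref. 1). When $K$ has $n$ points, it is the usual problem in $R^n$. In $C(K)$, the problem is *strictly feasible* if $\min_K f(u)>0$ for some $u\ge0$.

Zhao and Isac (Ref. 2) introduced the $P(\tau,\alpha,\beta)$-maps of $R^n$ through an inequality between the largest and the smallest of the products $(x_i-y_i)[f_i(x)-f_i(y)]$. They proved that strict feasibility implies solvability for continuous maps of this class, as Karamardian (Ref. 3) had done for pseudomonotone maps. They also showed that the case $\alpha=0$ describes exactly the $P_*$-maps of Zhao and Han (Ref. 4), which are defined by sums of the same products. The constants in this equivalence grow with $n$, so the two definitions lead to different classes in infinite dimensions. Does either of them retain the existence theorem? The definition by sums does not (Example 4.1). We show that the max–min definition does, in a class of spaces that can be described completely.

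The standard infinite-dimensional existence theorems rest on three kinds of assumption. The first is monotonicity or a generalization of it, as in the work of Minty (Ref. 5), Hartman and Stampacchia (Ref. 6), Cottle and Yao (Ref. 7), and Hadjisavvas and Schaible (Ref. 8). The second is compactness. The alternative between a solution and an exceptional family of elements (Ref. 9) has been developed for completely continuous fields and related maps (Ref. 10), and Németh (Ref. 11) proved it for order complementarity problems with such fields. The third is compatibility with the order, as for Z-maps (Refs. 1, 12–13). The maps considered here need have none of these properties. Linear analogues of P-matrices have been studied in infinite dimensions (Refs. 14–15), but we know of no corresponding existence theorem for nonlinear $P_*$-maps or $P(\tau,\alpha,\beta)$-maps.

The closest classification of spaces comes from fixed point theory. Sine and Soardi (Refs. 16–17) found fixed points of nonexpansive self-maps of balls of $L^\infty$. Avilés et al. (Ref. 18) showed that this property of $C(K)$ forces $K$ to be an F-space, and Barroso (Ref. 19) proved that it holds exactly when $K$ is extremally disconnected. Our theorem holds on the strictly larger class of all F-spaces.

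The main difficulty is to pass from approximate solutions to an exact one, since bounded sequences need not have convergent subsequences and Minty's linearization argument requires monotonicity. We show instead that an order interval containing arbitrarily accurate solutions can be replaced by one whose width is smaller by a fixed factor. This strategy is related to normal structure arguments (Ref. 20).

Section 2 states our regularity assumption and constructs approximate solutions. Section 3 contains the existence theorem and the classification for $C(K)$. Section 4 treats $P_*$-maps on $L^2$, and Section 5 lists two open problems.

## 2. Balanced Maps and Approximate Solutions

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Relations in $L^2$ hold almost everywhere. For $D\subset E$ and $f:D\to E$, put

$$p(x,y)=(x-y)[f(x)-f(y)].$$

The first two definitions are transcribed from Refs. 2 and 4.

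**Definition 2.1.** Let $E=C(K)$, $\tau\ge0$, $\alpha\ge0$, and $0\le\beta<1$. The map $f$ is a $P(\tau,\alpha,\beta)$-map if, for all distinct $x,y\in D$,

$$(1+\tau)\max_K p(x,y)+\min_K p(x,y)\ge-\alpha\|x-y\|^\beta.\tag{2}$$

When $\alpha=0$, we call it a $P(\tau,0)$-map.

**Definition 2.2.** Let $E=L^2$. The map $f$ is a $P_*$-map with constant $\kappa\ge0$ if, for all $x,y\in D$,

$$(1+\kappa)\int p(x,y)^+-\int p(x,y)^-\ge0.$$

To treat both spaces together, let $\|\cdot\|_\pi$ be the supremum norm if $E=C(K)$ and the $L^1$ norm if $E=L^2$. Then $\|ab\|_\pi\le\|a\|\|b\|$ and $\|a^2\|_\pi=\|a\|^2$. For a fixed $\gamma\ge1$, call a function $q$ *balanced* if

$$\|q^-\|_\pi\le\gamma\|q^+\|_\pi.$$

Positive multiples and $\|\cdot\|_\pi$-limits of balanced functions are balanced. So is every function that dominates a balanced function.

Call $f$ *balanced* if every $p(x,y)$ is. The balanced maps are the $P(\tau,0)$-maps with $\gamma=1+\tau$ in $C(K)$, and the $P_*$-maps with $\gamma=1+\kappa$ in $L^2$.

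**Definition 2.3.** Let $\chi$ be the Kuratowski measure of noncompactness. A continuous map $f:D\to E$ is *admissible* if every point of $D$ has a bounded relative neighborhood $V$ such that $f(V)$ is bounded and, for some finite $k$,

$$\chi(f(A))\le k\chi(A),\qquad\text{for all }A\subset V.$$

The constant $k$ may be large and may depend on the point. The sum of a locally Lipschitz map and a completely continuous map is admissible. In finite dimensions, every continuous map is admissible.

**Example 2.1.** Let $A:E\to E$ be Lipschitz with constant $L$, and suppose that, for some $c>0$,

$$\|\{(x-y)[A(x)-A(y)]\}^+\|_\pi\ge c\|x-y\|^2.$$

Let $d$ belong to $C(K)$ or to $L^\infty$, respectively. Let $\psi$ be admissible, with $(x-y)[\psi(x)-\psi(y)]\ge0$. Then

$$f(x)=d\,A(dx)+\psi(x)$$

is admissible and balanced with $\gamma=\max\{1,L/c\}$. Since $d$ may vanish or approach zero, $f$ can be degenerate.

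In $\ell^\infty$, one may take $A=M-T$. Here $M$ sends each pair $(x_{2i-1},x_{2i})$ to $(x_{2i-1}+3x_{2i},\,-3x_{2i-1}+x_{2i})$, and $T$ is any map with Lipschitz constant less than $1/2$. No weak\* continuity of $T$ is needed.

The next estimate is of a type familiar from interior-point methods for $P_*$-matrices (Ref. 21). If $a,b\in E$ and $ab$ is balanced, then

$$\max\{\|a\|,\|b\|\}\le C\|a+b\|,\qquad C=\sqrt{1+\gamma/2}.\tag{3}$$

This follows from $a^2+b^2\le(a+b)^2+2(ab)^-$ and $(ab)^+\le(a+b)^2/4$.

From now on, $D$ is $E_+$ or an order interval $[l,h]=\{x\in E:l\le x\le h\}$, where $l\le h$ belong to $E$. For $x\in D$, put

$$N_D(x)=\{\nu\in E:\ \nu(y-x)\le0\text{ for all }y\in D\}.$$

Let $\Pi$ be the pointwise truncation onto $D$. It is nonexpansive, and $x=\Pi z$ if and only if $x\in D$ and $z-x\in N_D(x)$.

The following analogue of Minty's theorem (Ref. 5) is proved by the method of continuity. We use Darbo's theorem (Ref. 22): a continuous self-map $T$ of a nonempty closed bounded convex subset of a Banach space has a fixed point if $\chi(T(A))\le k\chi(A)$ for all subsets $A$ and some $k<1$.

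**Lemma 2.1.** Let $f:D\to E$ be admissible and balanced. For every $\mu>0$, there is a unique $x_\mu\in D$ such that

$$[f(x_\mu)+\mu x_\mu](x_\mu-y)\le0,\qquad\text{for all }y\in D.\tag{4}$$

**Proof.** The set

$$\Gamma=\{(x,f(x)+\nu):x\in D,\ \nu\in N_D(x)\}$$

is nonempty and closed in $E\times E$. If $(a,b)$ is the difference of two of its points, then $ab$ dominates the corresponding product $p$, so it is balanced. By (3),

$$\max\{\|a\|,\lambda\|b\|\}\le C\|a+\lambda b\|,\qquad\lambda>0.\tag{5}$$

Hence $J_\lambda(x,y)=x+\lambda y$ is injective on $\Gamma$, and $J_\lambda(\Gamma)$ is closed. We show that $J_\lambda(\Gamma)$ is also open. Fix $(x_0,y_0)\in\Gamma$ and put $z_\lambda=x_0+\lambda y_0$. Let $\Lambda$ be the set of $\lambda>0$ for which $z_\lambda$ is interior to $J_\lambda(\Gamma)$.

Choose $r>0$ so that Definition 2.3 applies to $V=\{x\in D:\|x-x_0\|\le r\}$. Take $\lambda$ so small that $\lambda k<1$ and $\lambda\|f(x)-f(x_0)\|\le r/2$ on $V$. Since $x_0=\Pi(z_\lambda-\lambda f(x_0))$, the map

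$$x\mapsto\Pi(z-\lambda f(x))$$

sends $V$ into itself whenever $\|z-z_\lambda\|\le r/2$. By Darbo's theorem, it has a fixed point, which means that $z\in J_\lambda(\Gamma)$. Thus $\Lambda\ne\emptyset$.

Now let $\lambda\in\Lambda$ and $|\lambda'-\lambda|\le\lambda/(2C)$. Let $U\subset J_\lambda(\Gamma)$ be a closed ball with center $z_\lambda$ and radius $s>0$. For $z\in U$, let $Y(z)$ be the second component of $J_\lambda^{-1}(z)$. By (5), $Y$ has Lipschitz constant at most $C/\lambda$. If $\|w-z_{\lambda'}\|\le s/2$, then

$$z\mapsto w-(\lambda'-\lambda)Y(z)=z_\lambda+(w-z_{\lambda'})-(\lambda'-\lambda)[Y(z)-y_0]$$

is a contraction of $U$ into itself. Its fixed point $z$ satisfies $w=J_{\lambda'}(J_\lambda^{-1}z)$. Thus $\lambda'\in\Lambda$. Finitely many such steps reach any positive number, so $\Lambda=(0,\infty)$.

Since $(x_0,y_0)$ was arbitrary, $J_\lambda(\Gamma)$ is open and therefore equals $E$. Finally, (4) says precisely that $x_\mu$ is the first component of $J_{1/\mu}^{-1}(0)$. □

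The *width* of an interval $B=[l,h]$ is $\|h-l\|$, which is also its diameter. For $x\in B$, define

$$g_B(x)=\max\{f(x)(x-l),\,f(x)(x-h)\}\ge0,\qquad G_B(x)=\|g_B(x)\|_\pi.$$

The gap function $G_B$ is continuous, and $f(x)(x-y)\le g_B(x)$ for all $y\in B$. Its zeros are the solutions of the variational inequality

$$x\in B,\qquad f(x)(y-x)\ge0,\quad\text{for all }y\in B.\tag{6}$$

If $B'\subset B$ is another interval, then $G_{B'}\le G_B$ on $B'$. Also, for $e\in E$,

$$[f(x)+e](x-y)\le0\ \text{ for all }y\in B\quad\Longrightarrow\quad G_B(x)\le\|e\|\,\|h-l\|.\tag{7}$$

**Lemma 2.2.** Let $f:B\to E$ be admissible and balanced. Then $\inf_B G_B=0$, and

$$\|[f(z)(x-z)]^+\|_\pi\le\gamma G_B(z)+(\gamma+1)G_B(x),\qquad x,z\in B.\tag{8}$$

**Proof.** Since $B$ is bounded, (4) and (7) give $G_B(x_\mu)\to0$ as $\mu\to0$.

Next, $p(x,z)\le g_B(x)+g_B(z)$, so $\|p(x,z)^-\|_\pi\le\gamma[G_B(x)+G_B(z)]$. Now (8) follows from

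$$f(z)(x-z)=f(x)(x-z)-p(x,z)\le g_B(x)+p(x,z)^-.\qquad\square$$

**Definition 2.4.** Let $0<\theta<1$. A *$\theta$-reduction* of $B$ is an order interval $B'\subset B$, of width at most $\theta$ times that of $B$, such that $G_B\le MG_{B'}$ on $B'$ for some finite $M$.

**Lemma 2.3.** Let $f:B\to E$ be admissible and balanced. Suppose that, for some $\theta<1$, every subinterval of $B$ of positive width has a $\theta$-reduction. Then (6) has a solution.

**Proof.** An interval of width zero is its own reduction. Hence there are intervals $B=B_0\supset B_1\supset\cdots$, each a $\theta$-reduction of the preceding one. On $B_j$, we have $G_B\le M_jG_{B_j}$ with $M_j$ finite. Lemma 2.2, applied to $B_j$, gives $z^j\in B_j$ with $G_B(z^j)\le1/j$. The widths tend to zero, so $\{z^j\}$ converges, and its limit is a zero of $G_B$. □

For $D=E_+$, condition (4) reads

$$x\ge0,\qquad f(x)+\mu x\ge0,\qquad x[f(x)+\mu x]=0.\tag{9}$$

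**Definition 2.5.** See Refs. 9 and 11. An *exceptional family of elements* for $f$ is a sequence $\{x^r\}$ with $\|x^r\|\to\infty$ such that each $x^r$ satisfies (9) for some $\mu_r>0$.

**Lemma 2.4.** Let $f:E_+\to E$ be balanced, and let $x$ satisfy (9) with $\mu\ge0$.

(i) For every $u\ge0$, the function $(u-x)[\mu x+f(u)]$ is balanced.

(ii) If $\mu>0$ and $u$ solves (1), then $\|x\|\le C\|u\|$. Thus a solvable problem has no exceptional family.

(iii) If $z$ solves (6) on $[0,h]$, then $\mu z^2/4+f(z)^-(x-h)$ is balanced. If, moreover, $f(z)^-=0$, then $z$ solves (1).

**Proof.** By (9), $[f(x)+\mu x](x-u)\le0$. Hence the function in (i) dominates $p(x,u)$.

If $u$ solves (1), then $(u-x)f(u)\le0$. By (i), $x(u-x)$ is balanced, and (3) gives (ii).

In (iii), we have $f(z)^+z=0$ and $f(z)^-(h-z)=0$. Therefore $(z-x)f(z)\le f(z)^-(x-h)$. Since $x(z-x)\le z^2/4$, the first assertion follows from (i). The second follows from $f(z)^+z=0$. □

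For finite-dimensional results relating the solvability of $P_*$ problems to bounded regularized trajectories, see Ref. 23.

## 3. Nonlinear P(τ, α, β)-Maps on C(K)

**Definition 3.1.** See Ref. 24, Section 14.25. A compact Hausdorff space $K$ is an *F-space* if, for each $v\in C(K)$, there is $s\in C(K)$ with $v=s|v|$.

The spaces $\ell^\infty$, $L^\infty$, and $\ell^\infty/c_0$ are of the form $C(K)$ with $K$ an F-space. We use the following theorem of Seever.

**Lemma 3.1.** See Ref. 25. A compact Hausdorff space $K$ is an F-space if and only if, for any sequences $\{a_i\}$, $\{b_j\}$ in $C(K)$ with $a_i\le b_j$ for all $i,j$, there is $c\in C(K)$ with $a_i\le c\le b_j$ for all $i,j$.

The central step is the next theorem. Its proof uses a penalty that acts only near the two ends of the range of values. The penalty creates positive products of order $\delta^2$, whereas two approximate solutions at opposite ends would create a negative product of order $\delta$.

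**Theorem 3.1.** Let $K$ be an F-space, let $B\subset C(K)$ be an order interval, and let $f:B\to C(K)$ be an admissible $P(\tau,0)$-map. Then (6) has a solution.

**Proof.** Put $\gamma=1+\tau$ and $\delta=1/(4\gamma)$. The hypotheses pass to subintervals. By Lemma 2.3, it suffices to find a $(1-\delta/4)$-reduction of an interval $B=[l,h]$ of positive width. After a translation and a positive scaling of the variable, we may assume that

$$-1\le l\le h\le1,\qquad\|h-l\|=2.$$

*Step 1. Penalized problems.* Define the nondecreasing Lipschitz function

$$\varphi(s)=\operatorname{sign}(s)\,(|s|-1+2\delta)^+,$$

and let it act pointwise on $C(K)$. Put

$$\varepsilon_1=\delta/(4\gamma+4),\qquad\varepsilon_{j+1}=\varepsilon_j^2/2.$$

Each map $f+\varepsilon_j\varphi$ is admissible and balanced. Lemma 2.1, with $\mu=\varepsilon_j^2$, gives $z^j\in B$ such that

$$[f(z^j)+\varepsilon_j\varphi(z^j)+\varepsilon_j^2z^j](z^j-y)\le0,\qquad y\in B.\tag{10}$$

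All gap functions below refer to $f$. By (7),

$$G_B(z^j)\le2(2\delta\varepsilon_j+\varepsilon_j^2)\le2\varepsilon_j.\tag{11}$$

*Step 2. The diameter of the sequence.* We claim that

$$\|z^i-z^j\|\le2-\delta,\qquad\text{for all }i,j.\tag{12}$$

Let $i<j$, and write $z=z^i$, $x=z^j$, $\varepsilon=\varepsilon_i$, and $q=\varphi(z)(x-z)$. By (10),

$$f(z)(z-x)\le\varepsilon q+2\varepsilon^2.$$

By (11), $f(x)(x-z)\le2\varepsilon_j\le\varepsilon^2$. Adding these inequalities, we get

$$p(x,z)\le\varepsilon q+3\varepsilon^2.\tag{13}$$

Since $|x|\le1$ and $|z|\le1$,

$$q\le(|z|-1+2\delta)^+(1-|z|)\le\delta^2.$$

As $p(x,z)$ is balanced, it follows that $p(x,z)\ge-\gamma(\varepsilon\delta^2+3\varepsilon^2)$ throughout $K$. Substituting this in (13), we obtain

$$q\ge-\gamma\delta^2-3(\gamma+1)\varepsilon\ge-\delta/4-3\delta/4=-\delta.\tag{14}$$

Suppose that $z(t)-x(t)>2-\delta$ at some $t\in K$. Then $z(t)>1-\delta$, so $\varphi(z(t))>\delta$ and

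$$q(t)<-\delta(2-\delta)<-\delta,$$

contrary to (14). The case $x(t)-z(t)>2-\delta$ is symmetric. This proves (12).

*Step 3. The smaller interval.* By (12), Lemma 3.1 applies to $a_i=z^i-(1-\delta/2)$ and $b_j=z^j+(1-\delta/2)$. It gives $c\in C(K)$ with $\|z^j-c\|\le1-\delta/2$ for all $j$. Set

$$l'=\max\{l,\ c-1+\delta/4\},\qquad h'=\min\{h,\ c+1-\delta/4\}.$$

The interval $B'=[l',h']\subset B$ contains every $z^j$ and has width at most $2(1-\delta/4)$. Moreover, $G_{B'}(z^j)\le G_B(z^j)\to0$.

*Step 4. Comparison of the gaps.* Let $z\in B'$ and $t\in K$, and suppose that $f(z)(t)\ge0$. If $l'(t)=l(t)$, then $g_B(z)(t)=g_{B'}(z)(t)$. Otherwise, $z^j(t)-l'(t)\ge\delta/4$ for all $j$. Applying (8) on $B'$, we get

$$\begin{aligned}(\delta/4)f(z)(t)&\le[f(z)(z^j-z)](t)+[f(z)(z-l')](t)\\&\le(\gamma+1)[G_{B'}(z)+G_{B'}(z^j)].\end{aligned}$$

Let $j\to\infty$ and use $g_B(z)(t)\le2f(z)(t)$. In both cases,

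$$g_B(z)(t)\le\frac{8(\gamma+1)}{\delta}\,G_{B'}(z).$$

If $f(z)(t)<0$, the same argument applies to the upper endpoints. Hence $B'$ is the required reduction. □

**Theorem 3.2.** Let $K$ be an F-space, and let $f:C(K)_+\to C(K)$ be an admissible $P(\tau,0)$-map.

(i) Problem (1) has a solution if and only if $f$ has no exceptional family of elements.

(ii) If $u\ge0$ and $m=\min_Kf(u)>0$, then (1) has a solution, and every solution satisfies

$$\|x\|\le\|u\|\,\big[1+(1+\tau)\|f(u)\|/m\big].\tag{15}$$

**Proof.** (i) One implication is Lemma 2.4(ii). Conversely, suppose that there is no exceptional family. By Lemma 2.1, (9) has a solution $x^j$ for $\mu=1/j$, and this sequence must be bounded. Let $h$ be the constant $1+\sup_j\|x^j\|$. By Theorem 3.1, (6) has a solution $z$ on $[0,h]$.

Since $x^j-h\le-1$, Lemma 2.4(iii) shows that $z^2/(4j)-f(z)^-$ is balanced. Its limit $-f(z)^-$ is balanced and nonpositive, hence zero. Thus $z$ solves (1).

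(ii) The estimate follows the idea of Ref. 2, Theorem 3.1. Put $U=\|u\|$ and $F=\|f(u)\|$. Let $x$ satisfy (9) with $\mu\ge0$ and $\|x\|>U$. The function

$$q=(u-x)[\mu x+f(u)]$$

is balanced by Lemma 2.4(i). It is positive only where $x<u$, so $\|q^+\|\le U(\mu U+F)$. At a maximum point of $x$, it is at most $-(\|x\|-U)(\mu U+m)$. Therefore

$$\|x\|-U\le\gamma U\,\frac{\mu U+F}{\mu U+m}\le\gamma UF/m.$$

Thus (15) holds for all solutions of (9), uniformly in $\mu\ge0$. There is no exceptional family, and (i) applies. □

**Corollary 3.1.** In $\ell^\infty$, $L^\infty$, and $\ell^\infty/c_0$, every strictly feasible problem (1) with a locally Lipschitz $P(\tau,0)$-map has a solution.

We can now answer the question of the Introduction. Neither the condition on $K$ nor the condition $\alpha=0$ can be relaxed in infinite dimensions.

**Theorem 3.3.** Fix a compact Hausdorff space $K$ and constants $\tau\ge0$, $\alpha\ge0$, $0\le\beta<1$. The following statements are equivalent.

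(a) Problem (1) is solvable for every strictly feasible admissible $P(\tau,\alpha,\beta)$-map $f:C(K)\to C(K)$.

(b) Problem (1) is solvable for every strictly feasible Lipschitz $P(\tau,\alpha,\beta)$-map $f:C(K)\to C(K)$.

(c) Either $K$ is finite, or $\alpha=0$ and $K$ is an F-space.

**Proof.** Assume (c). For finite $K$, statement (a) is Theorem 3.1 of Ref. 2, since a change of norm in $R^n$ affects only the value of $\alpha$. In the other case, (a) follows from Theorem 3.2. Clearly, (a) implies (b). It remains to disprove (b) when (c) fails.

*Case 1. $K$ is not an F-space.* Choose $v\in C(K)$ for which no continuous $s$ satisfies $v=s|v|$. Using the same obstruction as Ref. 18, Theorem 3.2, put

$$f(x)=|v|(x-2)-v+(x-3)^+.$$

This map is Lipschitz. It satisfies $p(x,y)\ge0$, and hence (2). Also, $f(4)\ge1$.

At a point $t$ with $v(t)\ne0$, the value $f(x)(t)$ is a strictly increasing function of $x(t)$, with positive zero $2+\operatorname{sign}v(t)$. A solution of (1) must take this value at $t$. Then $s=x-2$ satisfies $v=s|v|$, a contradiction.

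*Case 2. $K$ is infinite and $\alpha>0$.* Lin and Sternfeld (Ref. 26) proved that every noncompact closed convex subset of a Banach space has a Lipschitz self-map without fixed points. Let $T$ be such a map of the order interval $[1,2]$, which is a ball of the infinite-dimensional space $C(K)$. Let $S=T\circ\Pi$, where $\Pi$ is the truncation onto $[1,2]$, and let $L\ge1$ be a Lipschitz constant of $S$. Put

$$f(x)=\varepsilon[x-S(x)],\qquad\varepsilon=\frac{4\alpha}{(2+\tau)L^2}.$$

Since $a(a-b)\ge-b^2/4$ and $\|S(x)-S(y)\|\le\min\{1,L\|x-y\|\}$, we have, for $x\ne y$,

$$p(x,y)\ge-(\varepsilon L^2/4)\min\{1,\|x-y\|^2\}\ge-\frac{\alpha}{2+\tau}\|x-y\|^\beta.$$

Thus (2) holds. Moreover, $f(3)\ge\varepsilon$. A solution of (1) would satisfy $x\ge S(x)\ge1$, and hence $f(x)=0$. Then $x\in[1,2]$ and $x=T(x)$, a contradiction. □

## 4. Nonlinear P\*-Maps on L²

When the $P_*$ inequality is written with integrals, strict feasibility is not sufficient, even for monotone affine maps.

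**Example 4.1.** On $L^\infty[0,1]$ or $L^2[0,1]$, let

$$f(x)(t)=\int_0^1x(s)\,ds-1+t.$$

Then $\int p(x,y)=[\int(x-y)]^2\ge0$ and $f(2)\ge1$. If $f(x)\ge0$, then $\int x\ge1$, so $f(x)>0$ almost everywhere. Complementarity would force $x=0$, which is impossible.

Nevertheless, Theorem 3.1 and Theorem 3.2(i) have counterparts for this class. A weak limit now supplies the point toward which the interval is contracted.

**Theorem 4.1.** Let $E=L^2$.

(i) If $f$ is an admissible $P_*$-map on an order interval $B$, then (6) has a solution.

(ii) If $f$ is an admissible $P_*$-map on $E_+$, then (1) has a solution if and only if $f$ has no exceptional family of elements.

**Proof.** (i) Put $\gamma=1+\kappa$ and $\delta=1/(2\gamma+2)$. By Lemma 2.3, it suffices to find a $(1-\delta)$-reduction of an arbitrary interval $B=[l,h]$.

By Lemma 2.2 and weak compactness, there are $x^j\in B$ with $G_B(x^j)\to0$ that converge weakly to some $w\in B$. The left-hand side of (8) is convex and continuous in $x$, hence weakly lower semicontinuous. Therefore

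$$\|[f(z)(w-z)]^+\|_\pi\le\gamma G_B(z),\qquad\text{for all }z\in B.\tag{16}$$

For $y\in\{l,h\}$, put $y'=y+\delta(w-y)$. The interval $B'=[l',h']\subset B$ has width $(1-\delta)\|h-l\|$. For $z\in B'$,

$$f(z)(z-y)=f(z)(z-y')+\delta f(z)(w-z)+\delta f(z)(z-y).$$

Taking the maximum over the two endpoints gives

$$g_B(z)\le g_{B'}(z)+\delta[f(z)(w-z)]^++\delta g_B(z).$$

By (16), $G_B(z)\le G_{B'}(z)+\delta(\gamma+1)G_B(z)$. Thus $G_B\le2G_{B'}$ on $B'$, as required.

(ii) One implication is again Lemma 2.4(ii). If there is no exceptional family, then the solutions $x_\mu$ of (9) are bounded. Choose $\mu_j\to0$ such that $x^j=x_{\mu_j}$ converges weakly to some $w\ge0$. By $\sigma$-finiteness, there is $v\in L^2$ with $v>0$ almost everywhere. Put $h=\gamma w+v$, and let $z$ solve (6) on $[0,h]$.

By Lemma 2.4(iii), the function

$$q_j=\mu_jz^2/4+f(z)^-(x^j-h)$$

is balanced, that is, $\int q_j+(\gamma-1)\int q_j^+\ge0$. Since $q_j^+\le\mu_jz^2/4+f(z)^-x^j$, we obtain

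$$0\le\gamma\mu_j\|z\|^2/4+\int f(z)^-(\gamma x^j-h).$$

The right-hand side tends to $-\int f(z)^-v$. Hence $f(z)^-=0$, and $z$ solves (1). □

**Corollary 4.1.** Let $f:L^2_+\to L^2$ be an admissible $P_*$-map. Suppose that there is $u\ge0$ with $\langle f(x),x-u\rangle\ge0$ for all $x\ge0$ of sufficiently large norm. Then (1) has a solution.

**Proof.** If $x$ satisfies (9) with $\mu>0$ and $\|x\|>\|u\|$, then

$$\langle f(x),x-u\rangle\le-\mu\langle x,x-u\rangle<0.$$

Hence there is no exceptional family. □

**Remark 4.1.** For $\kappa=0$, Theorem 4.1(i) and Corollary 4.1 are classical and require only continuity (Ref. 6). The results above allow every $\kappa$, at the price of admissibility.

## 5. Final Remarks

In $R^n$, the max–min inequality with $\alpha=0$ is a reformulation of the $P_*$ property, and the term $\alpha\|x-y\|^\beta$ does not affect the existence theorem. In infinite dimensions, both facts change. The max–min form preserves the theorem for admissible maps precisely on F-spaces, while the integral form does not preserve it, and every $\alpha>0$ destroys it.

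Two problems remain open here. First, can admissibility be replaced by continuity in Theorems 3.1, 3.2, and 4.1? It was used only to start the continuation in Lemma 2.1, so it would suffice to prove that lemma for continuous balanced maps. Second, does Theorem 4.1(i) hold for the integral version of the quasi-$P_*$-maps of Ref. 2? Our construction of approximate solutions relies on (5), which need not hold for those maps.
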